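# The Cost of Rank-One Sketches for Low-Rank Matrix and Tucker Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-one measurement of an order-$N$ tensor is its inner product with a Kronecker product of $N$ vectors. This paper studies how many such measurements a quasi-optimal low-rank approximation requires. The randomized range finder with a Khatri–Rao test matrix needs $\Theta(\beta^N)$ columns, where $\beta$ is explicit and lies below $3/2$ over the reals and below $5/4$ over the complex numbers. For side length two, the complex version is optimal up to a constant factor among all test matrices with rank-one columns, and $\beta\approx1.116$. For one-pass Tucker approximation of rank $r\ge2$, we reduce the exponential rate of the sketch size from at least $2r+1$ to at most $r+\frac14$. For complex tensors the constant $\frac14$ is asymptotically optimal, although two passes achieve the rate $r$. The lower bounds place no conditioning assumption on the measurements, and the method also gives exponential lower bounds for adaptive Kronecker queries.

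## 1. Introduction

When a tensor is too large to keep, one can keep a linear sketch and build a low-rank approximation afterwards. Sun, Guo, Luo, Tropp, and Udell [16] did this for the Tucker format, aiming at storage proportional to the number of parameters in the output.

Every number recorded by their practical algorithm is a *rank-one measurement* $\langle a_1\otimes\cdots\otimes a_N,\mathcal X\rangle$. This holds for their core sketch, and for the factor sketches that they form with the tensor random projection (TRP). Such measurements have short descriptions and are cheap to apply to factored data. Their theory, however, does not cover the TRP, and it uses at least $(2r+1)^N$ numbers to recover a core with $r^N$ entries.

We ask how accurate the TRP really is, whether another rank-one design could do better, and whether rank-one sketches can reach the parameter count. For tensors with side length $I$, we obtain the following answers.

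- **The exact rate of the TRP.** For fixed rank and accuracy, the range finder needs $\Theta(\beta_{\mathbb F}(1,I)^N)$ TRP columns, for every $I\ge2$ and over both fields. The constant is defined in (3.1) and is strictly smaller than the fourth-moment constants in earlier analyses (Theorem 5.2).

- **Optimality among all rank-one designs.** Every test matrix with rank-one columns needs $\Omega(\beta_\star^N)$ columns, where $\beta_\star\approx1.116$. The complex TRP attains this bound when $I=2$ (Theorem 5.3).

- **The price of one pass.** For complex tensors with $r\ge2$ and $I\ge4r$, the optimal exponential rate for one-pass Tucker approximation lies between
$$r+\tfrac14\left(1-\tfrac rI\right)-\tfrac1{4r}\qquad\text{and}\qquad r+\tfrac14\left(1-\tfrac rI\right).$$
The upper bound comes from an efficient algorithm, which also handles real tensors. The lower bound holds for every decoder. It rules out rank-one sketches whose size is proportional to the parameter count uniformly in $N$ (Section 5.3).

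- **Adaptive queries.** Estimating a tensor norm, or a matrix spectral norm, requires exponentially many Kronecker queries, however ill conditioned the queries may be (Theorem 5.7).

The main difficulty in the lower bounds is cancellation. Nearly dependent rank-one vectors can span vectors that are far from rank one, so measurements cannot be analyzed one at a time. Theorem 5.1 controls their whole span.

Two gaps remain. For $I>2$, we bound the best rate over all designs but do not determine it exactly. Also, the Tucker lower bound uses complex tensors, whereas the other lower bounds hold for real data.

## 2. Background and Related Work

### 2.1. Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We identify a tensor with a vector in $(\mathbb F^I)^{\otimes N}$ and write $X^{(n)}$ for its mode-$n$ unfolding. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. We write $\mathrm{Id}$ for the identity, $P_S$ for the orthogonal projector onto $S$, and $\preceq$ for the semidefinite order.

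The Frobenius distance from a matrix $A$ to the matrices of rank at most $k$ is $\tau_k(A)$. Arithmetic is exact. Sketch sizes count measurements and exclude the description of the random maps.

### 2.2. Low-rank approximation

Given a test matrix $\Omega$, the *range finder* [9] approximates $A$ with error
$$\operatorname{err}(A,\Omega)=\|(\mathrm{Id}-P_{\operatorname{range}(A\Omega)})A\|.$$

Let $\operatorname{opt}_r(\mathcal X)$ be the distance from $\mathcal X$ to the tensors of multilinear rank at most $(r,\dots,r)$. An approximation is *quasi-optimal with factor $C\ge1$* if its error is at most $C\operatorname{opt}_r(\mathcal X)$.

If each $U_n$ has orthonormal columns and $V=U_1\otimes\cdots\otimes U_N$, then [18]
$$\|\mathcal X-VV^*\mathcal X\|^2\le\sum_{n=1}^N\|(\mathrm{Id}-U_nU_n^*)X^{(n)}\|^2,\qquad \tau_r(X^{(n)})\le\operatorname{opt}_r(\mathcal X).\tag{2.1}$$

### 2.3. Previous work

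The TRP was proposed in [17] and used in [16]. Haselby, Iwen, Needell, Rebrova, and Swartworth [10] proved one-pass guarantees for Kronecker and Khatri–Rao sketches. Further analyses appear in [4, 13].

Camaño, Epperly, Meyer, and Tropp [5] showed that $O(c^Nk)$ Khatri–Rao columns suffice for rank-$k$ approximation, where $c$ is a fourth-moment constant of one factor. Meyer and Avron [11] found that complex factors outperform real ones in trace estimation. The table compares rates for the range finder with spherical factors.

| Field | Fourth-moment rate [5] | Exact rate (this paper) | Both rates at $I=2$ |
|---|---|---|---|
| $\mathbb R$ | $3I/(I+2)$ | $\beta_{\mathbb R}(1,I)<3/2$ | $1.5$ versus $1.207$ |
| $\mathbb C$ | $2I/(I+1)$ | $\beta_{\mathbb C}(1,I)<5/4$ | $1.333$ versus $1.116$ |

Ahle et al. [1] proved exponential lower bounds for norm preservation by Khatri–Rao maps. Sketches with tree or train structure avoid this growth [1, 6], but their measurements are not rank one.

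The closest work to our lower bounds is that of Meyer, Swartworth, and Woodruff [12]. They prove exponential lower bounds for adaptive Kronecker queries, assuming that the query matrix is not too ill conditioned. We share their idea of planting a random rank-one vector, and we need no such assumption. Our other ingredients are noise correlated with the planted signal and an operator inequality that can be iterated over the modes.

## 3. Rank-One Dimension Reduction Maps

### 3.1. The model

A *rank-one sketch of size $m$* is $\Omega^*\mathcal X$, where $\Omega$ has $m$ columns of the form $a_1\otimes\cdots\otimes a_N$. The columns may have any joint distribution that is independent of $\mathcal X$.

In the *TRP*, all factors are independent and uniform on the unit sphere of $\mathbb F^I$. Gaussian factors differ only by column scaling, so they give the same range finder.

**Remark 3.1.** A complex rank-one vector lies in the complex span of $N+1$ real rank-one vectors. Indeed, $\bigotimes_n(\operatorname{Re}a_n+t\operatorname{Im}a_n)$ is a polynomial of degree at most $N$ in $t$, so its value at $t=\mathrm i$ can be interpolated from $N+1$ real points. This device is familiar from algebraic complexity [3].

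### 3.2. The rate

Let $1\le r<I$, let $U\in\mathbb F^{I\times r}$ have orthonormal columns, and let $a$ be a uniform unit vector. Set
$$B=\|U^*a\|^2,\qquad x=\frac Br,\qquad y=\frac{1-B}{I-r},\qquad h_\alpha=\alpha x+(1-\alpha)y,$$
$$\phi(\alpha)=\mathbb E\frac{x}{h_\alpha},\qquad \beta_{\mathbb F}(r,I)=\frac{r}{\min_{0<\alpha\le1}\phi(\alpha)}.\tag{3.1}$$
Put $\nu=1$ over $\mathbb C$ and $\nu=2$ over $\mathbb R$. Then $B$ has the beta distribution with parameters $r/\nu$ and $(I-r)/\nu$.

**Lemma 3.2.** *The minimum in (3.1) is attained at some $\alpha\in(r/I,1)$. At this point, write $h=h_\alpha$, $\phi=\phi(\alpha)$, and $\mu=\frac\alpha r-\frac{1-\alpha}{I-r}$. Then*
$$\mathbb E\frac{x^2}{h^2}=\mathbb E\frac{xy}{h^2}=\phi,\qquad r<\beta_{\mathbb F}(r,I)=r+\nu r\mu(1-\alpha)\le r+\frac\nu4\Big(1-\frac rI\Big).$$

*Proof.* Let $\gamma=r/I$. The function $\phi$ is strictly convex and $\phi(\gamma)=\phi(1)=1$. Its minimum is therefore less than one and is attained in $(\gamma,1)$.

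Stationarity says that the two displayed expectations are equal. Their convex combination with weights $\alpha$ and $1-\alpha$ is $\phi$, so both equal $\phi$.

Integrate the derivative of $B^{r/\nu}(1-B)^{(I-r)/\nu}/h$ over $B\in[0,1]$. Since $dh/dB=\mu$, this gives
$$\mathbb E\frac{y-x}{h}=\nu\mu\,\mathbb E\frac{xy}{h^2}=\nu\mu\phi.$$
Because $h=x+(1-\alpha)(y-x)$, we obtain $1=\phi+(1-\alpha)\nu\mu\phi$. Finally,
$$r\mu(1-\alpha)=\frac{(\alpha-\gamma)(1-\alpha)}{1-\gamma}\le\frac{1-\gamma}4.\qquad\square$$

Direct integration gives $\beta_{\mathbb R}(1,2)=(1+\sqrt2)/2$ and
$$\beta_\star:=\beta_{\mathbb C}(1,2)=\max_{\kappa>1}\frac{(\kappa-1)^2}{(\kappa+1)(\kappa-1-\log\kappa)}\approx1.116.$$

### 3.3. Weighting the columns

Let $\omega=a_1\otimes\cdots\otimes a_N$ be a TRP column. A matrix $V$ with $k$ columns has *weights of cost $L$* if some function $f=f(a_1,\dots,a_N)\in\mathbb F^k$ satisfies
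$$\mathbb E[\omega f^*]=V,\qquad \mathbb E[\|f\|^2\omega\omega^*]\preceq L\,\mathrm{Id}.\tag{3.2}$$
Linear weights lead to fourth-moment constants. We use instead
$$f_U(a)=\frac{U^*a}{\phi\,h},\tag{3.3}$$
with $\phi$ and $h=h(a)$ from Lemma 3.2.

**Lemma 3.3.**

1. *If each $U_n$ has $r$ orthonormal columns, then $\bigotimes_nU_n$ has the weights $\bigotimes_nf_{U_n}(a_n)$, of cost $\beta_{\mathbb F}(r,I)^N$.*
2. *Every $V$ with $k$ orthonormal columns has weights of cost $k\,\beta_{\mathbb F}(1,I)^N$.*

*Proof.* Rotational invariance within $\operatorname{range}U$ and its complement gives $\mathbb E[af_U^*]=U$. Together with Lemma 3.2, it also gives
$$\mathbb E[\|f_U\|^2aa^*]=\frac r{\phi^2}\Big(\mathbb E\frac{x^2}{h^2}\,UU^*+\mathbb E\frac{xy}{h^2}\,(\mathrm{Id}-UU^*)\Big)=\beta_{\mathbb F}(r,I)\,\mathrm{Id}.$$
Taking tensor products proves the first claim.

Let $\beta=\beta_{\mathbb F}(1,I)$. We show by induction on $N$ that every vector $v$ has weights of cost $\beta^N\|v\|^2$. The case $N=0$ is trivial.

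Take a singular value decomposition $v=\sum_i\sigma_iu_i\otimes v_i$ across the first mode, and set
$$w(a_1)=\sum_i\sigma_i\overline{f_{u_i}(a_1)}\,v_i.$$
Since the $v_i$ are orthonormal,
$$\mathbb E[a_1\otimes w(a_1)]=v,\qquad \mathbb E[\|w(a_1)\|^2a_1a_1^*]=\beta\|v\|^2\,\mathrm{Id}.$$
Given $a_1$, use the weights that the induction hypothesis supplies for $w(a_1)$. They can be chosen measurably, and they satisfy (3.2) for $v$ with cost $\beta^N\|v\|^2$. Applying this to each column of $V$ proves the second claim. $\square$

The next lemma turns weights into an exact right inverse of $V^*$. The recursion is a form of the randomized Kaczmarz method [15].

**Lemma 3.4.** *Let $V$ have $k$ orthonormal columns and weights of cost $L\ge1$. Fix $\varepsilon\in(0,1]$ and a matrix $E$ with $EV=0$. Let $\Omega$ be a TRP with*
$$m\ge80L\varepsilon^{-1}\log(80k)$$
*columns. With probability at least $0.9$, there is a matrix $Z$ with columns in $\operatorname{range}\Omega$ such that*
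$$V^*Z=\mathrm{Id},\qquad\|EZ\|^2\le\varepsilon\|E\|^2.$$

*Proof.* Let $\eta=\varepsilon/(80L)$, and let $f_j$ be the weight of column $\omega_j$. Starting from $Z_0=0$, define
$$R_j=\mathrm{Id}-V^*Z_j,\qquad Z_j=Z_{j-1}+\eta\,\omega_jf_j^*R_{j-1}.$$
Then $R_j=T_jR_{j-1}$ with $T_j=\mathrm{Id}-\eta V^*\omega_jf_j^*$. By (3.2),
$$\mathbb E\,T_jT_j^*\preceq(1-2\eta+\eta^2L)\mathrm{Id}\preceq(1-\eta)\mathrm{Id}.$$
Independence gives $\mathbb E\,R_jR_j^*\preceq(1-\eta)^j\mathrm{Id}$, so $\mathbb E\|R_m\|^2\le1/80$.

Since $EV=0$, the sequence $EZ_j$ is a martingale. Hence
$$\mathbb E\|EZ_m\|^2\le\eta^2\sum_{j\ge1}(1-\eta)^{j-1}\,\mathbb E\big[\|f\|^2\|E\omega\|^2\big]\le\eta L\|E\|^2.$$
By Markov's inequality, with probability at least $0.9$ we have both $\|R_m\|\le1/2$ and $\|EZ_m\|^2\le\varepsilon\|E\|^2/4$. Take $Z=Z_m(\mathrm{Id}-R_m)^{-1}$. $\square$

## 4. Algorithm for Tucker Approximation

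We retain the division into factor and core sketches from [16]. The core sketch now consists of independent rank-one measurements, which are weighted after the factors have been found. All TRPs in this section are complex and mutually independent.

**Algorithm 1 (one-pass sketch and recovery).** Given $2\le r<I$ and $\varepsilon\in(0,1]$, put
$$\beta=\beta_{\mathbb C}(r,I),\qquad \eta=\frac{\varepsilon}{80\beta^N},\qquad m=\Big\lceil\frac{\log(80r^N)}\eta\Big\rceil,\qquad \ell=\Big\lceil\frac{3000Nr^22^N}{\varepsilon^2}\Big\rceil.$$

1. *Sketch.* Form $Y_n=X^{(n)}\Omega_n$, where $\Omega_n$ is a TRP on $N-1$ modes with $\ell$ columns. Form $z_j=\omega_j^*\mathcal X$ for $m$ TRP columns $\omega_j=\bigotimes_na_{jn}$.
2. *Recover the factors.* Let $U_n$ contain the leading $r$ left singular vectors of $Y_n$. Set $V=\bigotimes_nU_n$ and $f_j=\bigotimes_nf_{U_n}(a_{jn})$.
3. *Recover the core.* Let $\mathcal G$ be the fixed point of the sweep
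$$\mathcal G\leftarrow\mathcal G+\eta f_j(z_j-\omega_j^*V\mathcal G),\qquad j=m,\dots,1.$$

Return $\widehat{\mathcal X}=V\mathcal G$ in Tucker form.

In the notation of Lemma 3.4, one sweep is the map $\mathcal G\mapsto R_m^*\mathcal G+Z_m^*\mathcal X$. On the success event of that lemma, it contracts by a factor of two and has fixed point $Z^*\mathcal X$. Each step takes $O(r^N+NIr)$ operations and working storage.

## 5. Guarantees

We first state the inequality behind the lower bounds. Its proof is in Appendix A.

### 5.1. Subspaces spanned by rank-one vectors

Given $\alpha\in(0,1)$ and matrices $U_n\in\mathbb C^{I\times r}$ with orthonormal columns, define
$$\Pi_n=U_nU_n^*,\qquad M_n=\frac\alpha r\Pi_n+\frac{1-\alpha}{I-r}(\mathrm{Id}-\Pi_n),\qquad M=\bigotimes_nM_n,\qquad V=\bigotimes_nU_n.$$
Note that $\operatorname{tr}M=1$. For a subspace $S$, put
$$J(S)=\alpha^{-N}V^*P_{M^{1/2}S}V.$$
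This matrix describes what measurements in $S$ reveal about a signal in $\operatorname{range}V$ when the noise has covariance $M$. For $r=1$, we write $v=V$, and
$$J(S)=\sup_{0\ne s\in S}\frac{|v^*s|^2}{s^*Ms}.\tag{5.1}$$

**Theorem 5.1 (span inequality).** *Let the $U_n$ be independent and Haar distributed. If $S$ is a fixed subspace spanned by $m$ rank-one vectors, then*
$$\mathbb E\operatorname{tr}J(S)\le m\,(r/b)^N$$
*in each of the following cases:*

1. *$r=1$, $I=2$, $\alpha$ is the complex minimizer in (3.1), and $b=\beta_\star$.*
2. *$r\ge2$, $I\ge4r$, $\alpha=\frac12(1+\frac rI)$, and $b=r+\frac14(1-\frac rI-\frac1r)$.*

In the first case, equality holds for a single rank-one vector. Thus cancellation cannot increase the average information per measurement.

### 5.2. The range finder

All matrices in this subsection have $I^N$ columns, with $I\ge2$.

**Theorem 5.2 (exact rate of the TRP).** *Let $\beta=\beta_{\mathbb F}(1,I)$, and let $\Omega$ be a TRP over $\mathbb F$ with $m$ columns.*

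1. *If $\varepsilon\in(0,1]$ and $m\ge80\varepsilon^{-1}k\log(80k)\,\beta^N$, then each fixed $A$ over $\mathbb F$ satisfies*
$$\operatorname{err}(A,\Omega)^2\le(1+\varepsilon)\tau_k(A)^2$$
*with probability at least $0.9$.*
2. *If $C\ge1$ and $m\le\beta^N/(200C^2)$, then there is a real matrix $A$ for which $\operatorname{err}(A,\Omega)\le C\tau_1(A)$ has probability less than $1/3$.*

**Theorem 5.3 (arbitrary rank-one test matrices).** *Let $C\ge1$, and let $\Omega$ be any random matrix with $m\le\beta_\star^N/(200C^2)$ real or complex rank-one columns. There is a real matrix $A$ for which $\operatorname{err}(A,\Omega)\le C\tau_2(A)$ has probability less than $1/3$.*

For $I=2$, fixed $k\ge2$, and fixed accuracy, the optimal number of complex rank-one columns is therefore $\Theta(\beta_\star^N)$. By Remark 3.1, real columns come within a factor $N+1$ of this bound. In particular, a correlated real design beats the real TRP by an exponential factor.

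*Proof of Theorem 5.2(1).* Let $V$ contain the leading $k$ right singular vectors of $A$, and set $E=A-AVV^*$. Take $Z$ from Lemmas 3.3(2) and 3.4. The columns of $AZV^*$ lie in $\operatorname{range}(A\Omega)$, and
$$\|A-AZV^*\|^2=\|E-EZV^*\|^2=\|E\|^2+\|EZ\|^2\le(1+\varepsilon)\tau_k(A)^2.\qquad\square$$

*Proof of Theorem 5.3.* Restricting each mode to two coordinates preserves rank-one structure, so we may assume $I=2$. Draw $v$ and $M$ as in Theorem 5.1(1). Set
$$\Sigma=9C^2vv^*+M,\qquad A=(\Sigma+\overline\Sigma)^{1/2}.$$
Then $A$ is real and $\tau_2(A)^2\le2$.

Let $S$ be the complex span of the columns of $\Omega$. If $\operatorname{err}(A,\Omega)\le\sqrt2C$, some $s\in S$ satisfies $\|A(v-s)\|\le\sqrt2C$. Since $A^*A\succeq\Sigma$,
$$|v^*s|\ge1-\frac{\sqrt2}3\ge\frac12,\qquad\|M^{1/2}s\|\le1+\sqrt2C\le\frac52C.$$
By (5.1),
$$\operatorname{err}(A,\Omega)\le\sqrt2C\quad\Longrightarrow\quad J(S)\ge\frac1{25C^2}.\tag{5.2}$$
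By Theorem 5.1 and Markov's inequality, this event has probability at most $25C^2m\beta_\star^{-N}\le1/8$. Some realization of $A$ therefore has the required property. $\square$

*Proof of Theorem 5.2(2).* Use the same construction with side length $I$, with $U_n=e_1$, and with the minimizer $\alpha$ for $\mathbb F$. Now $\tau_1(A)^2\le2$, and (5.2) still holds.

Normalize the vectors $M^{1/2}\omega_j$ to unit vectors $\widetilde\omega_j$, and let $G$ be their Gram matrix. The second-moment matrix of each normalized factor has eigenvalue $p=\alpha/\beta$ on $e_1$ and $(1-p)/(I-1)$ on its complement. Thus, for $j\ne l$,
$$\mathbb E|v^*\widetilde\omega_j|^2=p^N,\qquad \mathbb E|G_{jl}|^2=q^N,\qquad q=p^2+\frac{(1-p)^2}{I-1}.$$

Lemma 3.2 gives $\beta-\alpha=(1-\alpha)(1+\nu\mu)$. Also $0<\mu<1$ and $1-\alpha=(1-\mu)(I-1)/I$. Since $(1-\mu)(1+2\mu)^2\le2\le I$,
$$\beta^2q=\alpha^2+(1-\alpha)\frac{(1-\mu)(1+\nu\mu)^2}{I}\le1.$$
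Hence $\mathbb E\|G-\mathrm{Id}\|^2\le200^{-2}$, and $G\succeq\frac12\mathrm{Id}$ except with probability $10^{-4}$.

When $G\succeq\frac12\mathrm{Id}$, we have $J(S)\le2\alpha^{-N}\sum_j|v^*\widetilde\omega_j|^2$. The right side has mean $2m\beta^{-N}$. By (5.2), the success probability is at most $10^{-4}+50C^2m\beta^{-N}<1/3$. $\square$

### 5.3. One-pass Tucker approximation

**Theorem 5.4 (upper bound).** *Algorithm 1 uses*
$$O\!\left(\frac{N\log r}{\varepsilon}\Big(r+\frac14\Big(1-\frac rI\Big)\Big)^N+\frac{N^2r^2I\,2^N}{\varepsilon^2}\right)$$
*rank-one measurements. For each fixed $\mathcal X$, with probability at least $0.8$, it returns a tensor of multilinear rank at most $(r,\dots,r)$ such that*
$$\|\mathcal X-\widehat{\mathcal X}\|^2\le(1+\varepsilon)^2\sum_{n=1}^N\tau_r(X^{(n)})^2\le(1+\varepsilon)^2N\operatorname{opt}_r(\mathcal X)^2.$$

*Proof.* The sketch has $m+NI\ell$ entries, and Lemma 3.2 bounds $m$. By Lemma B.1, with probability at least $0.9$,
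$$\|(\mathrm{Id}-U_nU_n^*)X^{(n)}\|^2\le(1+\varepsilon)\tau_r(X^{(n)})^2\quad\text{for every }n.$$
Condition on the factors, and put $e=\mathcal X-VV^*\mathcal X$. Apply Lemmas 3.3(1) and 3.4 with $E=e^*$. With probability at least $0.9$, the core is $Z^*\mathcal X=V^*\mathcal X+Z^*e$, and
$$\|\mathcal X-\widehat{\mathcal X}\|^2=\|e\|^2+\|Z^*e\|^2\le(1+\varepsilon)\|e\|^2.$$
Now apply (2.1). $\square$

For real data, take $U_n$ from the real matrix $[\operatorname{Re}Y_n,\operatorname{Im}Y_n]$ and keep the real part of the core. The same bound holds. By Remark 3.1, the measurements can also be made real at the cost of a factor $N+1$.

**Theorem 5.5 (lower bound).** *Let $(r,I,b)$ be as in either case of Theorem 5.1. Suppose that a rank-one sketch of size $m$, with an arbitrary decoder, is quasi-optimal with factor $C$ for each complex tensor with probability at least $1/2$. Then*
$$m\ge10^{-6}\,b^N/C^2.$$
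*The decoder's output may have any rank.*

*Proof.* Put $k=r^N$ and $\theta^2=19200C^2$, and suppose that $m\le b^N/(40\theta^2)$. Draw $V$ and $M$ as in Theorem 5.1, and take
$$\mathcal X=\theta k^{-1/2}V\zeta+M^{1/2}g,$$
where $\zeta$ and $g$ are independent standard complex Gaussian vectors.

With probability at least $0.95$, we have $\operatorname{opt}_r(\mathcal X)\le\|M^{1/2}g\|\le\sqrt{20}$. If this holds and the decoder succeeds, then $\widehat\zeta=k^{1/2}\theta^{-1}V^*\widehat{\mathcal X}$ satisfies
$$\|\zeta-\widehat\zeta\|^2\le\frac{20(C+1)^2k}{\theta^2}\le\frac k{240}.\tag{5.3}$$

Let $S=\operatorname{range}\Omega$. Given $\Omega$, the $U_n$, and the sketch, the vector $\zeta$ is Gaussian with inverse covariance
$$\mathrm{Id}+\theta^2k^{-1}V^*\Omega(\Omega^*M\Omega)^\dagger\Omega^*V=\mathrm{Id}+\theta^2J(S).$$
Here we used $MV=(\alpha/r)^NV$.

By Theorem 5.1, $\theta^2\operatorname{tr}J(S)\le k/2$ with probability at least $0.95$. On this event, the conditional covariance has at least $n=\lceil k/2\rceil$ eigenvalues that are at least $1/2$.

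Among balls of a given radius, the one centered at the mean has the largest Gaussian measure [2]. So (5.3) has conditional probability at most
$$\mathbb P\{\mathrm{Gamma}(n,1)\le n/60\}\le\frac{(n/60)^n}{n!}\le(\mathrm e/60)^n<0.05.$$
The decoder therefore succeeds with probability at most $0.15$, a contradiction. $\square$

**Corollary 5.6.** *Fix $r\ge2$ and $I\ge4r$. Let $m_N$ be the least size of a rank-one sketch that is quasi-optimal with factor $2\sqrt N$ for each complex tensor with probability at least $1/2$. Then*
$$r+\frac14\Big(1-\frac rI\Big)-\frac1{4r}\le\liminf_{N\to\infty}m_N^{1/N}\le\limsup_{N\to\infty}m_N^{1/N}\le r+\frac14\Big(1-\frac rI\Big).$$

The left side is at least $r+1/16$. With a second pass, one can measure $V^*\mathcal X$ directly, using $r^N+NI\ell$ rank-one measurements in total. This has exponential rate $r$, so a second pass reduces the required number of measurements by an exponential factor.

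### 5.4. Adaptive queries

An *estimate within factor $C$* of a number $t$ is a number in $[t,Ct]$.

**Theorem 5.7.** *Let $I,N\ge2$. Each of the following tasks requires at least $\beta_\star^{N/2}/(1000C)$ adaptive queries to succeed with probability $2/3$:*

1. *Estimate $\|\mathcal X\|$ within factor $C$ from real rank-one measurements of a real tensor.*
2. *Estimate $\|A\|_2$ within factor $C$ from products of a real symmetric matrix with real rank-one vectors.*

*Proof.* Again assume $I=2$, and draw $v$ and $M$ as in Theorem 5.1(1). Let $S$ be a fixed span of at most $m$ rank-one vectors. Taking $s=P_Sv$ in (5.1) gives $\|P_Sv\|^2\le J(S)\operatorname{tr}(P_SM)$. Since $\mathbb EM=2^{-N}\mathrm{Id}$, Cauchy–Schwarz yields
$$\mathbb E\,2^{N/2}\|P_Sv\|\le m\,\beta_\star^{-N/2}.\tag{5.4}$$

The remaining argument is a standard planted-signal reduction; compare [12, 14]. Let $w$ be the longer of $\operatorname{Re}v$ and $\operatorname{Im}v$. Then $1/2\le\|w\|^2\le1$, and $\|P_Sw\|\le\|P_Sv\|$ whenever $S$ has a real basis.

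The null input is $2^{-N/2}$ times a standard Gaussian tensor in the first task. In the second, it is $2^{-N/2}$ times a GOE matrix with unit off-diagonal variance. The relevant norm is at most $4$ with probability at least $15/16$. This follows from Markov's inequality and from the GOE bound $\mathbb P\{\|G\|_2>4\sqrt n\}\le2\mathrm e^{-n}$ in dimension $n$ [8].

The planted input adds $\theta w$ or $\theta ww^{\mathsf T}$, where $\theta=20C$. For a successful algorithm, the event that the estimate is at most $4C$ has probabilities differing by at least $5/24$ under the two laws.

Fix $w$ and the algorithm's random choices. Orthonormalize the successive queries to $q_1,q_2,\dots$. The part of response $j$ not determined by earlier responses is conditionally Gaussian, with covariance at least $2^{-N}\mathrm{Id}$. Planting shifts its mean by at most $\theta|w^{\mathsf T}q_j|$.

Stop before any query that would make $\theta2^{N/2}\|P_Sw\|>1/5$, where $S$ is the span of the queries. The two stopped transcripts have relative entropy at most $1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$.

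Under the null law, the queries of the original algorithm are independent of $v$. By (5.4), stopping has probability at most $5\theta m\beta_\star^{-N/2}$, averaged over $v$. Consequently
$$\frac5{24}\le\frac1{10}+100Cm\beta_\star^{-N/2},$$
which proves the claim. $\square$

## Appendix A. Proof of the Span Inequality

### A.1. Reduction to one mode

Let $\mathcal H$ be a finite-dimensional Hilbert space, and let $S\subseteq\mathbb C^I\otimes\mathcal H$ be any subspace. Draw $\Pi_1$ and $M_1$ as in Section 5.1, acting on the first factor. With $\operatorname{tr}_1$ denoting the partial trace over that factor, set
$$K=\operatorname{tr}_1\big(\Pi_1P_{M_1^{1/2}S}\big),\qquad\rho=\operatorname{tr}_1P_{M_1^{1/2}S},\qquad D=\rho-K.$$
These are positive semidefinite operators on $\mathcal H$.

**Lemma A.1.** *In either case of Theorem 5.1, there are $p_1,p_2\ge0$, independent of $S$ and $\mathcal H$, such that*
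$$\mathbb EK\preceq p_1\,\mathbb E\rho+p_2\,\mathrm{Id}_{\mathcal H},\qquad p:=p_1+p_2\le\frac{r\alpha}b.$$

*Proof of Theorem 5.1.* We prove a stronger statement by induction on $N$. Suppose $S$ is spanned by $m$ vectors $a_1\otimes\cdots\otimes a_N\otimes z$, where $z$ lies in an auxiliary space on which $M$ acts trivially. We claim that
$$\mathbb E\operatorname{tr}\big[P_{M^{1/2}S}(\Pi_1\otimes\cdots\otimes\Pi_N\otimes\mathrm{Id})\big]\le mp^N.\tag{A.1}$$
For $N=0$, this says that $\dim S\le m$.

For the inductive step, delete the first factor from each spanning vector, and let $S'$ be the span of the resulting $m$ vectors. Put
$$M'=M_2\otimes\cdots\otimes M_N,\qquad\Pi'=\Pi_2\otimes\cdots\otimes\Pi_N\otimes\mathrm{Id}.$$
Condition on $\Pi_2,\dots,\Pi_N$, and apply Lemma A.1 to $(M')^{1/2}S$ with $\mathcal H=(M')^{1/2}S'$. The left side of (A.1) is then at most
$$p_1\,\mathbb E\operatorname{tr}\big[P_{(M')^{1/2}M_1^{1/2}S}(\mathrm{Id}\otimes\Pi')\big]+p_2\,\mathbb E\operatorname{tr}\big[P_{(M')^{1/2}S'}\Pi'\big].$$

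The second expectation is at most $mp^{N-1}$ by induction. For the first, condition on $M_1$ and absorb the first mode into the auxiliary space. The subspace $M_1^{1/2}S$ has the required form, so the same bound applies.

This proves (A.1). Dividing by $\alpha^N$ proves the theorem. $\square$

### A.2. Integration by parts

Let $\kappa=\alpha(I-r)/((1-\alpha)r)$ be the ratio of the eigenvalues of $M_1$, and define
$$\Xi=(I-r)K-\kappa rD+(\kappa-1)DK.$$
Scalars in operator formulas denote multiples of the identity. The following computation uses two standard tools: integration by parts for Haar measure and a Bochner-type commutation.

**Lemma A.2.** *We have*
$$\mathbb E\,\Xi=0,\qquad\mathbb E\,\Xi^*\Xi\preceq\Big(\kappa I+\frac{(\kappa-1)^2r}4\Big)\mathbb EK.$$

*Proof.* Let $g$ be diagonal, with its first $r$ entries equal to $\sqrt\kappa$ and the others equal to one. Let $W$ be Haar unitary, and put $P=P_{gWS}$ and $P^\perp=\mathrm{Id}-P$.

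View $P$ as an $I\times I$ array of operators on $\mathcal H$. Below, $i,k\le r<j,l$. By unitary invariance, we may take
$$K=\sum_iP_{ii},\qquad D=\sum_jP_{jj}.$$

For skew-Hermitian $X$, let $\partial_X$ differentiate along $W\mapsto\mathrm e^{sX}W$. Extend this definition complex-linearly to all $X$. Derivatives have mean zero. On $L^2$, we have $\partial_X^*=\partial_{X^*}$ and $[\partial_X,\partial_Y]=\partial_{[Y,X]}$.

When a subspace moves with infinitesimal generator $L$, its projector has derivative $P^\perp LP+PL^*P^\perp$. Therefore
$$\partial_XP=P^\perp gXg^{-1}P-Pg^{-1}XgP^\perp.\tag{A.2}$$
Write $\partial_{ji}$ when $X$ is the matrix unit $e_je_i^*$. Formula (A.2) gives
$$\partial_{ji}P_{ji}=\kappa^{-1/2}(1-P_{jj})P_{ii}-\kappa^{1/2}P_{jj}(1-P_{ii}).$$
Summing yields $\sum_{i,j}\partial_{ji}P_{ji}=\kappa^{-1/2}\Xi$, which proves the first claim.

Fix $u\in\mathcal H$. Integrating by parts twice, we find
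$$\kappa^{-1}\mathbb E\|\Xi u\|^2=\sum_{i,j,k,l}\mathbb E\Big(\langle\partial_{ij}P_{lk}u,\partial_{kl}P_{ji}u\rangle+\langle P_{lk}u,[\partial_{kl},\partial_{ji}]P_{ji}u\rangle\Big).\tag{A.3}$$
If $X$ commutes with $g$, then (A.2) reduces to $\partial_XP=[X,P]$. Using this and (A.2) itself, we obtain
$$[\partial_{kl},\partial_{ji}]P_{ji}=\delta_{ik}P_{li}+\delta_{lj}P_{jk},\qquad\partial_{ij}P_{lk}=-\frac{\kappa-1}{\sqrt\kappa}P_{li}P_{jk}.$$

Let $Q=\sum_{i,l}P_{il}P_{li}$. If $T$ is the leading $r\times r$ block of $P$, then $Q=\operatorname{tr}_1(T-T^2)$. Since $0\preceq T\preceq1$, we have $Q\preceq K$ and $Q\preceq r/4$.

The commutator terms in (A.3) sum to $I\,\mathbb E\langle u,Qu\rangle$. By Cauchy–Schwarz, the other terms sum to at most
$$\frac{(\kappa-1)^2}\kappa\,\mathbb E\sum_{i,j,k,l}\|P_{li}P_{jk}u\|^2\le\frac{(\kappa-1)^2}\kappa\cdot\frac r4\,\mathbb E\langle u,Qu\rangle.$$
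Now use $Q\preceq K$. $\square$

### A.3. Proof of Lemma A.1 for side length two

Let $r=1$ and $I=2$, and vary $t=\log\kappa$. The formula for the derivative of a projector, together with $P^2=P$, gives
$$K'=K-K^2,\qquad D'=-(D-D^2).$$
Thus $Y(t)=\mathbb E(K-D)$ satisfies
$$Y'=\mathbb E(\rho-\rho^2+KD+DK).$$
The identity $\mathbb E\,\Xi=0$ and its adjoint give
$$\mathbb E(KD+DK)=\mathbb E\rho-\frac{\kappa+1}{\kappa-1}\,Y.$$
Consequently,
$$Y'+\coth(t/2)\,Y=1-\mathbb E(\rho-1)^2\preceq1.\tag{A.4}$$

Multiply by $\sinh^2(t/2)$ and integrate from zero. We obtain
$$Y(t)\preceq z(t):=\frac{\sinh t-t}{\cosh t-1},\qquad\text{so}\qquad\mathbb EK\preceq\frac12\,\mathbb E\rho+\frac{z(t)}2.$$

To identify $p=(1+z)/2$, take $\mathcal H=\mathbb C$ and let $S$ be a line. Then $\rho=1$, so equality holds in (A.4). In this case $K=\alpha x/h_\alpha$, in the notation of Section 3.2. Hence $p=\alpha\phi(\alpha)$, which equals $\alpha/\beta_\star$ at the minimizer. $\square$

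### A.4. Proof of Lemma A.1 for higher rank

Now $\alpha=\frac12(1+r/I)$ and $\kappa=1+I/r$. Put
$$\mu=\frac1{2r},\qquad d=1-\alpha,\qquad c=\frac\alpha{1+\mu},\qquad G=d+\mu D\succeq d.$$
Then
$$\xi:=\frac{\Xi}{2I}=dK-\alpha D+\mu DK=G(K-c)-c(D-d).\tag{A.5}$$
Lemma A.2 becomes $\mathbb E\xi=0$ and $\mathbb E\,\xi^*\xi\preceq\mu(\alpha+\frac18)\mathbb EK$.

Solve (A.5) for $K-c$ and complete the square. With $\operatorname{Herm}$ denoting the Hermitian part,
$$\begin{aligned}
\operatorname{Herm}\big[(D-d)(K-c)\big]
&=c\Big(D-d+\frac\xi{2c}\Big)^*G^{-1}\Big(D-d+\frac\xi{2c}\Big)-\frac{\xi^*G^{-1}\xi}{4c}\\
&\succeq-\frac{\xi^*\xi}{4cd}.
\end{aligned}$$

Take expectations in (A.5), using $G=d(1+\mu)+\mu(D-d)$ and $D=\rho-K$. The preceding bounds give
$$q\,\mathbb EK\preceq c\,\mathbb E\rho+\mu cd,\qquad q=d(1+\mu)+c-\frac{\mu^2(\alpha+1/8)}{4cd}.\tag{A.6}$$

It remains to estimate $q$. Expanding,
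$$(1+\mu)q=(1+\mu d)^2-\mu^2\left[\frac{(1+\mu)^2(\alpha+1/8)}{4\alpha d}-\alpha d\right].$$
Our assumptions give $\mu\le1/4$ and $1/2\le\alpha\le5/8$. Hence $\alpha d\ge15/64$, and the bracket is at most
$$\frac45(1+\mu)^2-\frac{15}{64}\le1+\frac{3\mu}8\le1+\mu d.$$
The first inequality holds at $\mu=0$ and $\mu=1/4$, and therefore between them by convexity. It follows that
$$(1+\mu)q\ge(1+\mu d)(1+\mu d-\mu^2)>0.$$

Divide (A.6) by $q$. The two coefficients are nonnegative, and their sum $p=c(1+\mu d)/q$ satisfies
$$\frac{r\alpha}p\ge r(1+\mu d-\mu^2)=r+\frac14\Big(1-\frac rI-\frac1r\Big)=b.\qquad\square$$

## Appendix B. The Factor Sketch

The next lemma uses the projection-cost argument of [7].

**Lemma B.1.** *Let $\Omega$ be a complex TRP on $N-1$ modes, with $\ell$ columns as in Algorithm 1. For fixed $A$, let $U$ contain the leading $r$ left singular vectors of $A\Omega$. With probability at least $1-1/(10N)$,*
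$$\|(\mathrm{Id}-UU^*)A\|^2\le(1+\varepsilon)\tau_r(A)^2.$$

*Proof.* Rescale $\Omega$ so that $\Delta=\Omega\Omega^*-\mathrm{Id}$ has mean zero. A uniform complex unit vector $a$ satisfies $\mathbb E\|\sqrt I\,Ta\|^4\le2\|T\|^4$ for every matrix $T$. Applying this in each mode and using independence of the columns gives
$$\mathbb E\|F^*\Delta F\|^2\le\frac{2^{N-1}}\ell\|F\|^4$$
for every fixed $F$.

Let $V$ contain the leading $r$ right singular vectors of $A$. Put $E=A-AVV^*$, $\tau=\|E\|$, and $F=[V,\sqrt r\,E^*/\tau]$, omitting the second block if $\tau=0$. Since $\|F\|^2\le2r$, Markov's inequality gives $\delta:=\|F^*\Delta F\|\le\varepsilon/12$ with the stated probability.

For any rank-$r$ orthogonal projector $P$, write $Y=\mathrm{Id}-P$ and $H=YAV$. Then
$$\begin{aligned}
&\|YA\Omega\|^2-\|YA\|^2-\operatorname{tr}(E\Delta E^*)\\
&\qquad=\operatorname{tr}(HV^*\Delta VH^*)+2\operatorname{Re}\operatorname{tr}(HV^*\Delta E^*)-\operatorname{tr}(PE\Delta E^*).
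\end{aligned}$$
Both $\|H\|$ and $\tau$ are at most $\|YA\|$, so the right side has absolute value at most $4\delta\|YA\|^2$.

The projector $UU^*$ minimizes $\|YA\Omega\|$. Comparing it with an optimal projector for $A$ bounds its squared error by
$$\frac{1+4\delta}{1-4\delta}\,\tau^2\le(1+\varepsilon)\tau^2.$$
For real $A$, the same comparison works among real projectors. $\square$
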